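# Interior Approximate KKT Conditions and Exact Descriptions of Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sequential optimality condition is called exact for a system of inequality constraints if, for every objective, it accepts precisely the stationary points. We prove that, if the constraints are analytic and a tangent cone is convex, full-dimensional and non-polyhedral, then none of AKKT, AGP, L-AGP, C-AGP and CAKKT is exact. The interior condition AKKT($I$) behaves differently. It is exact for suitable polynomial descriptions of all hyperbolicity cones. Moreover, every compact convex semialgebraic set with nonempty interior is the projection of a set, defined by two polynomial inequalities, on which AKKT($I$) is exact for all objectives in the original variables.

**Key words:** Nonlinear Programming, Sequential Optimality Conditions, Barrier methods, Convex semialgebraic sets.

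**AMS Subject Classification:** 90C30, 90C46, 90C25, 14P10.

## 1 Introduction

In this paper we ask which convex sets can be given to a nonlinear programming solver in such a way that its stopping criterion certifies optimality in the limit.

Andreani, Haeser and Martínez [2] compared several sequential optimality conditions and singled out L-AGP as, roughly, the strongest practical one. They also defined AKKT($I$), in which the approximating points satisfy the constraints indexed by $I$ strictly. Later refinements [1, 3, 5, 6] came mainly from exterior penalty and Augmented Lagrangian methods. Their strength is usually measured by the constraint qualifications under which they imply KKT [4].

This measure is of no help at a non-polyhedral corner, such as the vertex of the second-order cone. The gradients for which a given point is KKT form a polyhedral cone, so no constraint qualification holds there. A sequential condition could nevertheless accept exactly the stationary points. We obtain three results on this possibility, always with $I$ the set of all constraints.

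1. Suppose that the tangent cone at $x^*$ is convex, has nonempty interior and is not polyhedral. For *every* analytic description of the feasible set in the original variables, there is a linear objective for which $x^*$ is not stationary but satisfies AKKT, AGP, L-AGP, C-AGP and the conditions of [1, 3, 5, 6] (Theorem 2.1).
2. We characterize the descriptions of a convex cone, by homogeneous polynomials without interior zeros, for which AKKT($I$) is exact. All hyperbolicity cones have one, and exactness passes to nonlinear conic constraints under Robinson's condition (Theorem 3.1 and Corollary 3.1).
3. With auxiliary variables, AKKT($I$) can be made exact on *every* compact convex semialgebraic set with nonempty interior, using two polynomial inequalities (Theorem 3.2). This is our main result. It gives no bound on the size of the formulation.

The sufficiency results for AGP and CAKKT in [5, 18] assume convex constraint functions. For convex sets with nonconvex descriptions, the closest work is due to Lasserre [15, 16]; see also [10, 11]. He proved that KKT points, and limits of stationary points of the logarithmic barrier, are global minimizers of a convex objective, provided that Slater's condition holds and no active gradient vanishes. These hypotheses force all tangent cones to be polyhedral. Benson and Vanderbei [7] treated the semidefinite cone by an interior method, using rational constraints that are concave on its interior.

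Two familiar kinds of reformulation cannot cover all the sets of Theorem 3.2. A parametrization by a manifold preserves first-order stationarity only where the tangent cone is a subspace [17], and not every convex semialgebraic set has a semidefinite lift [20].

Section 2 contains the definitions and the negative result. Section 3 deals with AKKT($I$), and Section 4 discusses consequences and open questions.

**Notation.**

- $\|\cdot\|$ is the Euclidean norm, $v_+=\max\{v,0\}$ and $v_-=\min\{v,0\}$.
- $H'$ is the Jacobian of $H$, and $H'_z$ is its partial Jacobian with respect to $z$.
- $T_F(x)$ is the Bouligand tangent cone of $F$ at $x$.
- $\Lambda^*=\{Z \mid Z^TX\ge0 \text{ for all } X\in\Lambda\}$.
- A form is a homogeneous polynomial. A Nash map is an analytic semialgebraic map.

## 2 Exact conditions

Consider the problem

$$\text{Minimize } f(x) \text{ subject to } g(x)\le 0, \tag{1}$$

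where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^p$ are of class $C^1$. We call $g$ a *description* of the feasible set $F$. A point $x^*\in F$ is *stationary* if $\nabla f(x^*)^Td\ge0$ for all $d\in T_F(x^*)$. When $F$ and $f$ are convex, this means that $x^*$ is a global minimizer.

The point $x^*\in F$ satisfies AKKT if there are $x^k\to x^*$ and $\mu^k\in\mathbb R^p_+$, with $\mu_j^k=0$ whenever $g_j(x^*)<0$, such that

$$\nabla f(x^k)+\sum_{j=1}^p\mu_j^k\nabla g_j(x^k)\to0. \tag{2}$$

It satisfies AKKT($I$), with $I=\{1,\dots,p\}$, if in addition $g(x^k)<0$ for all $k$. The Sufficient Interior Property says that $F$ is the closure of $\{g<0\}$.

A condition is *exact at $x^*$* for the description $g$ if, for every $C^1$ objective, it holds at $x^*$ if and only if $x^*$ is stationary. It is *exact* if it is exact at every feasible point.

**Lemma 2.1** ([2]). *Assume that $x^*$ is a limit of points with $g<0$, and that $x^*$ is a local minimizer on $F$ of a $C^1$ function whose gradient at $x^*$ is $\nabla f(x^*)$. Then $x^*$ satisfies AKKT($I$) for (1).*

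This is Theorem 2.1 of [2], whose proof needs the Sufficient Interior Property only at $x^*$. We have also used the fact that (2) depends on $f$ only through $\nabla f(x^*)$.

To treat the exterior conditions together, we say that $x^*\in F$ is a *penalty limit* if there are $x^k\to x^*$ and $\rho_k\to\infty$ such that (2) holds with $\mu^k=\rho_kg(x^k)_+$, and

$$\sum_j\mu_j^kg_j(x^k)\to0,\qquad g_j(x^k)\le0 \text{ whenever } g_j \text{ is convex}. \tag{3}$$

A penalty limit satisfies AKKT and CAKKT [5]. Its multipliers are positive only on violated constraints, which gives the sign conditions of [1, 6]. They also have the Augmented Lagrangian form of [3], with null multiplier estimates.

A penalty limit satisfies AGP, C-AGP and L-AGP as well. These conditions require that $P_k(x^k-\nabla f(x^k))-x^k\to0$, where $P_k$ is the projection on the set defined by

$$g_j(x^k)_-+\nabla g_j(x^k)^T(x-x^k)\le0,\qquad j=1,\dots,p.$$

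In C-AGP (L-AGP), some convex (affine) constraints are kept instead of being linearized, and $x^k$ must satisfy them. By (3), the vector $w^k=\sum_j\mu_j^k\nabla g_j(x^k)$ involves only violated, linearized constraints. Hence $P_k(x^k+w^k)=x^k$, and

$$\|P_k(x^k-\nabla f(x^k))-x^k\|\le\|\nabla f(x^k)+w^k\|\to0 .$$

**Counter-example 2.1.** A penalty limit need not satisfy AKKT($I$).

Minimize $-x_2$ subject to $x_2^2+x_3^2-x_1^2\le0$ and $-x_1\le0$. The origin is a penalty limit, with $x^k=(0,1/k,0)^T$ and $\rho_k=k^3/2$. However, for $d=(1,1,0)^T$ we have $\nabla f^Td=-1$, while $\nabla g_j(x)^Td\le0$ for $j=1,2$ at every feasible $x$. So the origin is neither stationary nor AKKT($I$).

### 2.1 Exterior conditions fail at non-polyhedral corners

No other analytic description of the second-order cone removes this defect.

**Theorem 2.1.** *Let $g$ be analytic near $x^*\in F$. Assume that $T=T_F(x^*)$ is convex, has nonempty interior and is not polyhedral. Then there is a linear objective for which $x^*$ is a penalty limit and is not stationary.*

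*Proof.* Take $x^*=0$. We ignore the constraints that are inactive at $0$ or vanish identically near $0$, since they hold near $0$ and receive null multipliers. For each remaining $j$, let $\gamma_j$ be the lowest nonzero homogeneous term of the Taylor series of $g_j$, and let $m_j$ be its degree. Then

$$\{d\mid\gamma_j(d)<0 \text{ for all } j\}\subset T\subset\{d\mid\gamma_j(d)\le0 \text{ for all } j\}. \tag{4}$$

Let $q$ be the product of the distinct irreducible factors of $\prod_j\gamma_j$. By (4), $q$ vanishes on $\partial T$. Since $q$ is square-free, the algebraic set $\Sigma=\{q=0,\nabla q=0\}$ has dimension at most $n-2$. Since $\partial T$ is a Lipschitz hypersurface, $\partial T\setminus\Sigma$ is dense in $\partial T$.

Suppose that every point of $\partial T\setminus\Sigma$ is a zero of a linear factor of $q$. Then $\partial T$ lies in finitely many hyperplanes, and $T$ is a union of closed chambers of that arrangement. Being convex, $T$ is finitely generated, contrary to the hypothesis. So some irreducible factor $q_1$ of degree at least $2$ vanishes at a point $a\in\partial T\setminus\Sigma$. As $a\notin\Sigma$, we have $\nabla q_1(a)\ne0$, and no other factor vanishes at $a$.

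In a suitable neighborhood of $a$, the sets $\{q_1<0\}$ and $\{q_1>0\}$ are connected and do not meet $\partial T$. Hence one lies inside $T$ and the other outside. Choose the sign of $q_1$ so that $\{q_1<0\}$ lies inside. Write $\gamma_j=q_1^{\nu_j}r_j$ with $r_j(a)\ne0$, and define

$$J=\{j\mid r_j(a)>0\}.$$

The first inclusion in (4) shows that $J\neq\emptyset$, and the second shows that $\nu_j$ is odd for $j\in J$. Thus, for $j\in J$, we have $m_j\ge2\nu_j\ge2$. Such a $g_j$ vanishes at $0$ together with its gradient and takes negative values, so it is not convex.

Define

$$m=\min_{j\in J}m_j,\qquad J_0=\{j\in J\mid m_j=m\},\qquad \nu=\min_{j\in J_0}\nu_j,\qquad \Phi=\frac12\sum_{j\in J_0}\gamma_j^2 .$$

Note that $\nu<m$. Choose $b$ with $\nabla q_1(a)^Tb=1$. The polynomial $\phi(s)=\Phi(a+sb)$ equals $cs^{2\nu}+O(s^{2\nu+1})$ with $c>0$. Euler's identity gives

$$\nabla\Phi(a+sb)^Ta=2m\phi(s)-s\phi'(s)=2(m-\nu)cs^{2\nu}+O(s^{2\nu+1}).$$

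So, for small $s>0$, the point $v=a+sb$ satisfies $\nabla\Phi(v)^Ta>0$. Moreover, $\gamma_j(v)>0$ for $j\in J$ and $\gamma_j(v)<0$ for $j\notin J$.

Let $f(x)=-\nabla\Phi(v)^Tx$. Since $a\in T$, the origin is not stationary. Take $x^k=v/k$ and $\rho_k=k^{2m-1}$. For large $k$, the constraints violated at $x^k$ are those in $J$, and

$$\rho_k\sum_{j\in J}g_j(x^k)\nabla g_j(x^k)\to\nabla\Phi(v),\qquad \rho_k\sum_{j\in J}g_j(x^k)^2=O(1/k).$$

This proves (2) and (3). $\square$

**Corollary 2.1.** *Fix one of the conditions AKKT, AGP, L-AGP, C-AGP, CAKKT. A closed convex cone with nonempty interior has an analytic description for which this condition is exact if, and only if, the cone is polyhedral.*

*Proof.* For necessity, apply Theorem 2.1 at the origin. For linear constraints, each of these conditions is equivalent to KKT, and hence to stationarity. $\square$

Analyticity cannot be dropped. For any closed convex set $F$, AKKT is exact for the $C^1$ description $\operatorname{dist}(x,F)^2\le0$, because the normal cone mapping has closed graph. Other restrictions that analyticity imposes on tangent cones may be found in [13].

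## 3 The interior condition

### 3.1 AKKT($I$) is exact for monotone descriptions

Let $\Lambda\subset\mathbb R^m$ be a closed convex cone with nonempty interior. Suppose that $\Lambda=\{Q_1\ge0,\dots,Q_p\ge0\}$, where the $Q_j$ are nonconstant forms that are positive on $\operatorname{int}\Lambda$. We call this description *monotone* if $\nabla Q_j(X)\in\Lambda^*$ for all $X\in\Lambda$ and all $j$.

Given a $C^1$ map $G:\mathbb R^n\to\mathbb R^m$ with $G(x^*)\in\Lambda$, Robinson's condition at $x^*$ says that the set

$$D=\{d\mid G(x^*)+G'(x^*)d\in\operatorname{int}\Lambda\}$$

is nonempty.

**Theorem 3.1.** *For $\Lambda$ and $Q_1,\dots,Q_p$ as above, the following are equivalent.*

*(a) The description is monotone.*

*(b) For every $C^1$ map $G$, AKKT($I$) is exact for the constraints $-Q_j(G(x))\le0$ at every feasible point that satisfies Robinson's condition.*

*(c) AKKT($I$) is exact at the origin for the constraints $-Q_j(X)\le0$.*

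*Proof.* Taking $G$ to be the identity shows that (b) implies (c).

Assume (c) and let $X\in\operatorname{int}\Lambda$. The points $X/k$, with the single multiplier $\mu_j^k=k^{\deg Q_j-1}$, show that the origin satisfies AKKT($I$) for the linear objective with gradient $\nabla Q_j(X)$. Hence $\nabla Q_j(X)\in\Lambda^*$, and (a) follows by continuity.

Assume (a). We show that AKKT($I$) and stationarity are both equivalent to

$$\nabla f(x^*)^Td\ge0 \text{ for all } d\in D. \tag{5}$$

If $d\in D$, then $G(x^*+td)\in\operatorname{int}\Lambda$ for small $t>0$. So $x^*$ is a limit of strictly feasible points, and stationarity implies (5).

If (5) holds, then $d=0$ minimizes $\nabla f(x^*)^Td$ subject to $G(x^*)+G'(x^*)d\in\Lambda$. This convex problem satisfies Slater's condition. Hence there is $Z\in\Lambda^*$ with $\nabla f(x^*)=G'(x^*)^TZ$ and $Z^TG(x^*)=0$. The function $Z^TG(x)$ is minimized over the feasible set at $x^*$, where its gradient is $\nabla f(x^*)$. Thus $x^*$ is stationary and, by Lemma 2.1, satisfies AKKT($I$).

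Finally, let $\{x^k\}$ be an AKKT($I$) sequence and let $d\in D$. Put $X^k=G(x^k)\in\Lambda$ and $Y^k=X^k+G'(x^k)d$. Since $Y^k$ converges to an interior point of $\Lambda$, there is $c>0$ such that $Z^TY^k\ge c\|Z\|$ for all $Z\in\Lambda^*$ and large $k$. By (a) and Euler's identity,

$$\nabla Q_j(X^k)^TG'(x^k)d\ \ge\ c\|\nabla Q_j(X^k)\|-(\deg Q_j)\,Q_j(X^k).$$

Near a zero of $Q_j$, the Łojasiewicz gradient inequality [8] gives $|Q_j|^\theta\le C\|\nabla Q_j\|$ for some $\theta<1$. So the right-hand side is nonnegative for active $j$ and large $k$. Multiplying (2) by $d$, we obtain (5). $\square$

Recall that a form $Q$ is hyperbolic in the direction $e$ if $Q(e)>0$ and $t\mapsto Q(X+te)$ has only real roots for every $X$. Its hyperbolicity cone consists of the points $X$ for which no root is positive.

**Corollary 3.1.** *The following cones have monotone descriptions, for which AKKT($I$) is therefore exact.*

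*(i) Hyperbolicity cones, including the second-order and semidefinite cones.*

*(ii) Pointed closed convex cones $\Lambda$ with nonempty interior for which some form $Q$ is positive on $\operatorname{int}\Lambda$, vanishes on $\partial\Lambda$, and has nonzero gradient on $\partial\Lambda\setminus\{0\}$.*

*Proof.* (i) We use the facts that underlie hyperbolic barriers [14]. Let $Q_j$ be the derivative of $Q$ of order $j-1$ in the direction $e$, for $j=1,\dots,\deg Q$. These forms describe $\Lambda$, and each is hyperbolic with a cone containing $\Lambda$ [19]. If $X,Y\in\operatorname{int}\Lambda$, the polynomial $t\mapsto Q_j(X+tY)$ is positive at $0$ and has only negative real roots [12]. Hence $\nabla Q_j(X)^TY>0$, and monotonicity follows by continuity.

(ii) Near each nonzero boundary point, $\Lambda$ coincides with $\{Q\ge0\}$. So, if $\{L_1\ge0,\dots,L_s\ge0\}$ is a sufficiently close pointed polyhedral outer approximation of $\Lambda$, its intersection with $\{Q\ge0\}$ is $\Lambda$. Let $L=\sum_iL_i$. For every $N$, the forms $L_1,\dots,L_s,L^NQ$ describe $\Lambda$.

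Each point $X$ of the compact base $B=\Lambda\cap\{L=1\}$ lies within distance $CQ(X)$ of a point $X'\in\partial\Lambda$, and $\nabla Q(X')\in\Lambda^*$. Hence there is an integer $N$ with $\nabla Q(X)^TY\ge-NQ(X)$ for all $X,Y\in B$. This inequality says that $\nabla(L^NQ)(X)^TY\ge0$. $\square$

The principal minors also give a monotone description of the semidefinite cone, since their gradients are adjugate matrices padded with zeros.

**Counter-example 3.1.** A convex cone defined by polynomial inequalities may have no analytic description for which AKKT($I$) is exact.

Let
$$\Lambda=\{x\in\mathbb R^3\mid (x_1^2+x_2^2)^2\le x_3^2(x_1^2+\tfrac32x_2^2),\ x_3\ge0\}.$$
The section $x_3=1$ is bounded by the polar curve $r=1/u(\theta)$, where $u=(1+\frac12\sin^2\theta)^{-1/2}$. Since $u+u''>0$, the cone is convex.

Let $g$ be a description of $\Lambda$ that is analytic on $\mathbb R^3$. We may assume that no $g_i$ is identically zero, since otherwise AKKT($I$) never holds. Some $g_j$ vanishes on an open part of the connected analytic surface $\partial\Lambda\setminus\{0\}$, and hence on all of it. So does each homogeneous term $\gamma$ of its Taylor series at $0$. Therefore

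$$\gamma\left(\frac{\cos\tau}{1-\frac13\sin^2\tau},\ \frac{\sqrt{2/3}\,\sin\tau}{1-\frac13\sin^2\tau},\ 1\right)=0$$

for real $\tau$ and, by continuation, for complex $\tau$. Letting $\tau\to i\infty$ gives $\gamma(0,0,1)=0$. Thus $g_j$ is active at the interior point $x^*=(0,0,t)^T$ for small $t>0$.

Choose $x^k\to x^*$ outside the zero sets of $\nabla g_j$ and of all the $g_i$, with $\nabla g_j(x^k)/\|\nabla g_j(x^k)\|\to\xi$. For $f(x)=-\xi^Tx$, the point $x^*$ satisfies AKKT($I$) and is not stationary.

### 3.2 AKKT($I$) is exact after adding variables

The argument of Counter-example 3.1 also excludes exact polynomial descriptions of the compact section $x_3=1$. Auxiliary variables remove this obstruction.

**Theorem 3.2.** *Let $F\subset\mathbb R^n$ be compact, convex and semialgebraic, with nonempty interior. There exist polynomials $g_1(x,z)$ and $g_2(x,z)$ with the following properties.*

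*(a) The set $M=\{g_1\le0,\ g_2\le0\}$ is compact, its projection on the $x$-space is $F$, and $I=\{1,2\}$ has the Sufficient Interior Property.*

*(b) For every $C^1$ function $f$, a point $(x^*,z^*)\in M$ satisfies AKKT($I$) for*

$$\text{Minimize } f(x) \text{ subject to } g_1(x,z)\le0,\ g_2(x,z)\le0 \tag{6}$$

*if, and only if, $x^*$ is a stationary point of $f$ on $F$.*

The set $M$ will be a thin tube around finitely many Lipschitz graphs over $F$, pinched over $\partial F$. An interior sequence stays so close to these graphs that every direction pointing into $F$ has a bounded lift along which neither constraint increases to first order.

We use four results from real algebraic geometry.

- **(R1)** A closed semialgebraic set is a finite union of sets defined by finitely many non-strict polynomial inequalities [9, Theorem 2.7.2].
- **(R2)** Let $\alpha,\beta$ be continuous semialgebraic functions on a compact semialgebraic set. If $\beta$ vanishes wherever $\alpha$ does, then $|\beta|^\kappa\le C|\alpha|$ for some positive integer $\kappa$ and some $C$. If $\omega$ is continuous and semialgebraic on $\{\alpha\ne0\}$, then $\alpha^\kappa\omega$ is bounded for some $\kappa$ [9, Section 2.6].
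- **(R3)** Let $\varphi$ be a $C^1$ semialgebraic function on an open semialgebraic set $U$, and let $\delta>0$ be continuous and semialgebraic on $U$. There is a Nash function $\psi$ on $U$ with $|\psi-\varphi|+\|\nabla\psi-\nabla\varphi\|<\delta$ [21].
- **(R4)** (Artin–Mazur.) Let $\psi$ be Nash on a connected open semialgebraic set $U\subset\mathbb R^n$. There are a nonsingular algebraic set $V\subset\mathbb R^n\times\mathbb R^l$ of dimension $n$, a Nash map $\tau:U\to\mathbb R^l$ whose graph is open in $V$, and a polynomial $P$ such that $\psi(x)=P(x,\tau(x))$ [9, Theorem 8.4.4].

From now on, $F$ is as in the theorem and $U=\operatorname{int}F$.

**Lemma 3.1.** *There is a Lipschitz semialgebraic function $\psi$ on $F$ that is Nash on $U$, vanishes on $\partial F$, satisfies $\psi\ge c\operatorname{dist}(\cdot,\partial F)$ for some $c>0$, and is such that*

$$\liminf_{x\in U,\ x\to\partial F}\ \nabla\psi(x)^T(\bar x-x)>0\quad\text{for all }\bar x\in U. \tag{7}$$

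*Proof.* After a translation, $F$ contains the closed ball of radius $2r$ about $0$. Let $B\subset\mathbb R^{n+1}$ be the closed ball of radius $r$ about $0$, and let $E$ be the convex hull of $(F\times\{0\})\cup B$. For $x\in F$, define $\varphi(x)=\max\{t\mid(x,t)\in E\}$.

This function is semialgebraic, concave, nonnegative and upper semicontinuous. Since $\varphi(0)=r$, concavity gives $\varphi(x)\ge r\operatorname{dist}(x,\partial F)/\operatorname{diam}F$. If $\varphi(x)>0$, then

$$(x,\varphi(x))=(1-s)(x',0)+sw\quad\text{with } x'\in F,\ w\in B,\ s>0,$$

so $x\in U$. Hence $\varphi$ vanishes on $\partial F$ and is continuous on $F$.

Let $\zeta$ be a supergradient of $\varphi$ at $x\in U$. The corresponding hyperplane supports $E$ at $(x,\varphi(x))$, so it supports $B$ at $w$. This determines $\zeta$, and therefore $\varphi$ is $C^1$ on $U$. The hyperplane is the graph of $x'\mapsto r\sqrt{1+\|\zeta\|^2}+\zeta^Tx'$, which is nonnegative for $\|x'\|\le2r$. Hence $\|\zeta\|\le1/\sqrt3$.

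By concavity, $\nabla\varphi(x)^T(\bar x-x)\ge\varphi(\bar x)-\varphi(x)$, so $\varphi$ satisfies (7). Now apply (R3) with $\delta=\varphi/2$ and extend $\psi$ by zero to $\partial F$. $\square$

The next two lemmas use auxiliary roots to remove unwanted parts of an algebraic set. This device goes back to Motzkin and Mostowski; see [9].

**Lemma 3.2.** *There are a polynomial map $A(x,y,w)$ and finitely many Nash maps $w_s$ on $U$ such that the real zeros of $A$ are exactly the points $(x,\psi(x),w_s(x))$ with $x\in U$. At each of them, $A'_{(y,w)}$ is injective.*

*Proof.* Take $V,\tau,P$ from (R4), and let $V_0$ be the graph of $\tau$. We start with generators of the ideal of $V$ and the equation $y=P$. Over $V_0$, the Jacobian of this system with respect to the variables other than $x$ is injective, because $V$ is nonsingular and is locally a smooth graph over $x$.

By (R1), there are polynomials $a_{ij}$ with $V\setminus V_0=\bigcup_i\{a_{ij}\le0 \text{ for all } j\}$. For each $i$, add variables $t_i,b_{ij}$ and the equations

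$$b_{ij}^4-t_ia_{ij}b_{ij}^2-1=0\ \text{ for all } j,\qquad \sum_ja_{ij}b_{ij}^2=1. \tag{8}$$

The first equations mean that $b_{ij}^2=\chi(t_ia_{ij})$, where $\chi(t)=(t+\sqrt{t^2+4})/2$. Their two real roots $b_{ij}$ are simple. The last equation becomes $\sum_ja_{ij}\chi(t_ia_{ij})=1$.

If all the $a_{ij}$ are nonpositive, this equation has no solution. Otherwise, its left-hand side has positive derivative in $t_i$, tends to $+\infty$ as $t_i\to+\infty$, and tends to $0$ or $-\infty$ as $t_i\to-\infty$. It then has exactly one solution, which is simple.

Thus the systems (8) are simultaneously solvable over a point of $V$ precisely when that point lies in $V_0$. Their Jacobian with respect to $(t,b)$ is then nonsingular. The solutions are indexed by the signs of the $b_{ij}$, and are Nash functions of $x$ by the Implicit Function Theorem. The full partial Jacobian is block triangular with injective diagonal blocks, so it is injective. $\square$

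**Lemma 3.3.** *There are a polynomial map $H(x,z)$, a nonnegative polynomial $S(x,z)$, and finitely many Lipschitz semialgebraic maps $\sigma_s$ on $F$, Nash on $U$ and with first component $\psi$, such that the following hold. Here $y$ is the first component of $z$, and $\Gamma$ is the union of the graphs of the $\sigma_s$.*

*(i) $\Gamma\cap\{y>0\}=\{H=0,\ y>0\}$, and $H'_z$ is injective on this set.*

*(ii) $\Gamma\cap\{y=0\}=\{H=0,\ S=0,\ y=0\}$.*

*(iii) $S\le Cy$ on $\Gamma$ for some $C$.*

*Proof.* By (R2), there is $\nu\ge1$ such that $\psi^{\nu-1}w_s$ and $\psi^{\nu-1}w_s'$ are bounded for all $s$. Then $u_s=\psi^\nu w_s$ has bounded derivative and $\|u_s\|\le C\psi$. Extend $u_s$ by zero to $\partial F$. By (R1), there are polynomials $c_{ij}$ with $\partial F=\bigcup_i\{c_{ij}\ge0 \text{ for all } j\}$.

Let $z=(y,u,v)$. The components of $H$ are

$$y^\ell A(x,y,u/y^\nu)\qquad\text{and}\qquad v_{ij}^4-c_{ij}(x)^6-y^6,$$

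where $\ell$ is so large that the first expression is a polynomial map divisible by $y$. Put

$$\Theta=\prod_i\sum_j\big(v_{ij}^2-c_{ij}(x)^3\big),\qquad S=\|u\|^2+\Theta^2 .$$

The maps $\sigma$ are given by $y=\psi$, $u=u_s$ and $v_{ij}=\pm(c_{ij}^6+\psi^6)^{1/4}$, for all $s$ and all choices of signs. They are Lipschitz because $(a,b)\mapsto(a^6+b^6)^{1/4}$ is $C^1$.

For $y>0$, the substitution $u=y^\nu w$ is invertible, and $v_{ij}\ne0$ at every zero of $H$. So (i) follows from Lemma 3.2.

For $y=0$, the equation $H=0$ reduces to $v_{ij}^2=|c_{ij}(x)|^3$. Then $\Theta=0$ if and only if $x\in\partial F$, which gives (ii).

Finally, $S(x,\sigma_s(x))$ is Lipschitz and vanishes on $\partial F$. Since $\psi\ge c\operatorname{dist}(\cdot,\partial F)$, we obtain (iii). $\square$

*Proof of Theorem 3.2.* We take $g_i=-G_i$, where

$$G_1=\varepsilon y^N-\|H(x,z)\|^2,\qquad G_2=y\big(R^2-\|(x,z)\|^2\big)-S(x,z).$$

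The constants are chosen in the order $R$, $N$, $\varepsilon$.

By (iii), we can fix $R$ so that $\|(x,z)\|<R$ and $G_2\ge y$ on $\Gamma$. Consider the compact set

$$K=\{\|(x,z)\|\le R,\ y\ge0,\ G_2\ge0\}.$$

By (i) and (ii), the zero set of $H$ in $K$ is $\Gamma$. Write $J_s(x)=H'_z(x,\sigma_s(x))$. By (R2), there are positive integers $\kappa,\alpha$ such that

$$\operatorname{dist}(\cdot,\Gamma)^\kappa\le C\|H\|^2 \text{ on } K,\qquad \|J_s(x)\omega\|\ge\psi(x)^\alpha/C \text{ for } x\in U,\ \|\omega\|=1. \tag{9}$$

Fix an odd $N\ge\max\{\kappa,2\}(\alpha+1)$, and put $\eta=\varepsilon^{1/\kappa}$. Below, $C$ denotes positive constants that depend neither on $\varepsilon$ nor on the point considered. We decrease $\varepsilon>0$ finitely many times.

*Step 1. The set $M$ is a thin tube around $\Gamma$.* Clearly $\Gamma\subset M$. Since $N$ is odd, $y\ge0$ on $M$. At a point of $M$ with $y=0$ we have $H=0$ and $S=0$, so the point lies in $\Gamma$ and $x\in\partial F$. At a point of $M$ with $y>0$, the inequality $G_2\ge0$ gives $\|(x,z)\|\le R$. Hence $M\subset K$, and $M$ is compact.

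Let $(x,z)\in M$ with $y>0$. By (9), some point $(x',\sigma_s(x'))\in\Gamma$ lies within distance $C\eta y^{\alpha+1}$ of $(x,z)$. Since $y\le R$, for small $\varepsilon$ we obtain $\psi(x')\ge3y/4$ and

$$\operatorname{dist}(x',\partial F)\ge\psi(x')/C>\|x-x'\|.$$

So $x\in U$, and the projection of $M$ is $F$. Put $\Delta=z-\sigma_s(x)$. The maps $\sigma_s$ are Lipschitz, and so is $G_2$ on the ball of radius $R$. Hence, for small $\varepsilon$,

$$\|\Delta\|\le C\eta y^{\alpha+1},\qquad \psi(x)\ge y/2,\qquad G_2(x,z)\ge y/2 . \tag{10}$$

*Step 2. Lifting directions.* Keep $(x,z)$, $s$ and $\Delta$ as above, and write $J=J_s(x)$. Let $\omega=\Delta/\|\Delta\|$, with $\omega=0$ if $\Delta=0$, and let $\beta=\|J\omega\|$. Given $e\in\mathbb R^n$ with $\|e\|\le\operatorname{diam}F$ and $\theta\in(0,1]$, define

$$d=\big(e,\ \sigma_s'(x)e-\theta\omega\big). \tag{11}$$

Then $\|d\|\le C$, and the $y$-component of $d$ satisfies $d_y\ge\nabla\psi(x)^Te-\theta$.

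Suppose that $\Delta\ne0$. By (9) and (10), $\beta\ge y^\alpha/C$ and $\|\Delta\|\le C\eta y\beta$. The identity $H(x,\sigma_s(x))=0$, its derivative and Taylor's formula give

$$H(x,z)=\|\Delta\|(J\omega+r_1),\qquad H'(x,z)d=-\theta J\omega+r_2,\qquad \|r_i\|\le C\|\Delta\| .$$

For small $\varepsilon$ we have $\|r_i\|\le\beta y/(5R)\le\beta/5$. Therefore

$$\|H(x,z)\|\le2\|\Delta\|\beta,\qquad H(x,z)^TH'(x,z)d\le-\|\Delta\|\beta^2\Big(\theta-\frac y{2R}\Big).$$

It follows that

$$\nabla G_1(x,z)^Td\ \ge\ \varepsilon Ny^{N-1}d_y+\|\Delta\|\beta^2\Big(2\theta-\frac yR\Big). \tag{12}$$

This inequality also holds when $\Delta=0$, because then $H(x,z)=0$.

*Step 3. Boundary points with $y>0$.* Suppose, in addition, that $G_1(x,z)=0$. Then $\|H\|=\varepsilon^{1/2}y^{N/2}$, so $\Delta\neq0$. With $e=0$ and $\theta=1$, inequality (12) yields

$$\nabla G_1^Td\ \ge\ -\varepsilon Ny^{N-1}+\tfrac12\beta\|H\|\ \ge\ -\varepsilon Ny^{N-1}+\varepsilon^{1/2}y^{\alpha+N/2}/C .$$

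Since $N-1\ge\alpha+N/2$ and $y\le R$, this is positive for small $\varepsilon$, uniformly in the point. We now fix $\varepsilon$. As the $x$-component of $d$ is zero, we have proved that

$$\nabla_zG_1\ne0 \text{ on } M\cap\{G_1=0,\ y>0\}. \tag{13}$$

By (10) and (13), every point of $M$ with $y>0$ is a limit of strictly feasible points. Every point of $M$ with $y=0$ is a limit of points of $\Gamma\cap\{y>0\}$, which are strictly feasible. This completes the proof of (a).

*Step 4. AKKT($I$) implies stationarity.* Let $(x^k,z^k)\to(x^*,z^*)$ be strictly feasible points such that

$$(\nabla f(x^k),0)-\mu_1^k\nabla G_1(x^k,z^k)-\mu_2^k\nabla G_2(x^k,z^k)\to0, \tag{14}$$

where $\mu^k\ge0$ and the multipliers of inactive constraints vanish.

Suppose first that $y^*>0$. By (10), $\mu_2^k=0$. If $G_1$ is inactive, then $\mu_1^k=0$. If it is active, (13) and the $z$-component of (14) give $\mu_1^k\to0$. In both cases $\nabla f(x^*)=0$.

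Suppose now that $y^*=0$, so that $x^*\in\partial F$. Strict feasibility gives $y^k>0$, and hence $x^k\in U$. Fix $\bar x\in U$. By (7), there is $\theta\in(0,1]$ such that $\nabla\psi(x^k)^T(\bar x-x^k)\ge2\theta$ for large $k$.

Let $d^k$ be the vector (11) at $(x^k,z^k)$, with this $\theta$ and with $e=\bar x-x^k$. The sequence $\{d^k\}$ is bounded and $d_y^k\ge\theta$. Since $y^k\to0$, inequality (12) gives $\nabla G_1(x^k,z^k)^Td^k\ge0$ for large $k$.

The nonnegative polynomial $S$ vanishes at $(x^*,z^*)$, so its gradient vanishes there too. Hence $\nabla G_2(x^*,z^*)$ is a positive multiple of the unit vector of the $y$-axis. Consequently, $\nabla G_2(x^k,z^k)^Td^k>0$ for large $k$.

Multiplying (14) by $d^k$ and taking limits, we obtain $\nabla f(x^*)^T(\bar x-x^*)\ge0$. Since $U$ is dense in $F$, the point $x^*$ is stationary.

*Step 5. Stationarity implies AKKT($I$).* If $x^*$ is stationary, every point $(x^*,z^*)\in M$ minimizes the linear function $\nabla f(x^*)^Tx$ on $M$. The conclusion follows from (a) and Lemma 2.1. $\square$

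**Corollary 3.2.** *Let $F,g_1,g_2$ be as in Theorem 3.2, and let $f$ be convex and $C^1$. Let $t_k\downarrow0$, and let $(x^k,z^k)$ be strictly feasible points at which the gradient of*

$$f(x)-t_k\log(-g_1(x,z))-t_k\log(-g_2(x,z))$$

*tends to zero. Then every limit point of $\{x^k\}$ is a global minimizer of $f$ on $F$.*

*Proof.* Since $M$ is compact, we may pass to a subsequence along which $z^k$ also converges. Put $\mu_i^k=-t_k/g_i(x^k,z^k)$. The multipliers of the constraints that are inactive at the limit tend to zero and may be replaced by zero. So the limit satisfies AKKT($I$), and Theorem 3.2 applies. $\square$

## 4 Final remarks

It was argued in [2] that preserving linear constraints gives a stronger stopping criterion. Theorems 2.1 and 3.1 show that preserving nonlinear inequalities can give an advantage that no analytic rewriting in the same variables makes available to the exterior conditions. On the second-order cone in dimension at least three, and on the semidefinite cone of order at least two, AKKT($I$) is exact for the usual polynomial constraints. In contrast, penalty limits may be non-stationary for every analytic description of these cones.

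Corollary 3.2 extends the conclusion of Lasserre's barrier theorem [16], after reformulation, to all compact convex semialgebraic sets with nonempty interior. Theorem 3.2 cannot be obtained through a constraint qualification. Indeed, under the Sufficient Interior Property, KKT implies AKKT($I$). So, if (a) and (b) hold and a constraint qualification is satisfied at $(x^*,z^*)$, then $T_F(x^*)^*$ is the set of gradients $\nabla f(x^*)$ for which that point is KKT. This set is polyhedral. Thus every formulation with properties (a) and (b) is degenerate above every non-polyhedral corner of $F$.

Theorem 3.2 is an existence result. It gives no complexity bound, and the tube constructed in its proof is not proposed for computation.

Two questions remain open. The first is to characterize the convex sets for which AKKT($I$) can be made exact by polynomial constraints in the original variables; Corollary 3.1 and Counter-example 3.1 give examples of both kinds. The second is whether auxiliary variables can make AKKT or AGP exact above a non-polyhedral corner. Theorem 2.1 does not settle this, because the objective it produces for a lifted problem may depend on the new variables.
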